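# Sharp Discretization Rates for Mean-Field Interventions on the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who knows only the statistics of a network wants to lower the agents' thresholds, at least cost, so that a fraction $1-\epsilon$ of them adopts a behavior. Cianfanelli, Messina, Como and Fagnani approximate the mean-field version of this problem by a linear program on $N+1$ grid points. Their safety margin is exponential in the maximum out-degree $K$, and their optimality guarantee requires $N\to\infty$ followed by $\epsilon\to0$. We treat every fixed $\epsilon\in(0,1)$ and every finite set of agent types. The best solution of an explicit finite family of linear programs, each on at most $N+1$ points, is feasible for the mean-field problem. In units of the cost of seeding all agents, its excess cost is $O(\min\{\log(1/\alpha)/N,\ \sqrt{K\log(K+1)}/N^2\})$, where $1/\alpha\le\max\{1,\bar d\}/\epsilon$ and $\bar d$ is the mean degree. For regular degrees $K\ge3$, this rate is optimal among monotone grid tests, up to a factor depending only on $\epsilon$. For rational data with positive optimal cost, we also compute a $(1+\delta)$-approximation in time polynomial in the input size, $K$ and $1/\delta$. Finally, on the directed configuration model with $n$ agents and fixed statistics, the mean-field optimum is within $O(n^{-1/2})$ of the least cost per agent among interventions chosen without observing the links.

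*Keywords:* Linear threshold model; least-cost influence; semi-infinite programming; configuration model.

## 1. Introduction

Whether a person adopts a product or a convention often depends on how many of their contacts have done so. The linear threshold model (LTM) of Granovetter (1978) describes this mechanism: an agent adopts as soon as the number of adopting neighbors reaches its threshold. Since small changes in the thresholds can trigger large cascades, it is natural to ask for the cheapest change that does so.

Kempe et al. (2003) studied how to place a given number of seeds so as to maximize adoption. Chen (2009) proved strong inapproximability results for the smallest seed set that activates a network. In the least-cost influence problem, the planner may also pay for partial reductions of the thresholds (Cordasco et al., 2015; Günneç et al., 2020). Como et al. (2026) recently gave a general formulation of this problem in terms of activation orders. All these works take the entire network as input.

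On large random networks with prescribed degrees, cascades are instead governed by a scalar fixed-point equation (Lelarge, 2012; Amini et al., 2016; Rossi et al., 2019). Messina et al. (2024) used this description to design seeding policies from network statistics alone. Cianfanelli, Messina, Como and Fagnani (2026), henceforth CMCF, extended the approach to partial reductions. To our knowledge, their Theorem 1 is the strongest available guarantee for the resulting mean-field problem.

The mean-field constraint is a polynomial inequality on an interval whose endpoint depends on the intervention. CMCF replace this interval by a larger, fixed one. They then impose the inequality at $N+1$ equally spaced points, with margin

$$\Delta_N=\frac{1-\epsilon d_{\min}/\bar d}{2N}\left(\frac{d_{\max}\,2^{K+1}K}{\bar d}+1\right).$$

Here $1-\epsilon$ is the target fraction, $K$ is the maximum out-degree, and $d_{\min},\bar d,d_{\max}$ are the minimum, mean and maximum in-degree. Their theorem states that the solution is feasible, and that its cost approaches the optimum as $N\to\infty$ and then $\epsilon\to0$. The second limit cannot be dropped. At fixed $\epsilon$, their program may spend almost the cost of seeding everyone when the optimal cost is zero (Example 1).

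In this paper we prove the following results for every fixed $\epsilon\in(0,1)$ and finitely many agent types.

- **An explicit rate (Theorem 1).** A finite family of linear programs gives a feasible solution of the mean-field problem with two bounds on its excess cost. One is of first order in $1/N$ and does not depend on the maximum degrees. The other is of order $\sqrt{K\log(K+1)}/N^2$ and does not depend on $\epsilon$.
- **A matching lower bound (Theorem 2).** For regular degrees $K\ge3$, every monotone test that certifies feasibility from $N+1$ grid values has a worst-case loss of at least this order, up to a factor depending only on $\epsilon$.
- **Relative error (Theorem 3).** For rational data with positive optimal cost, a grid adapted to the instance gives a $(1+\delta)$-approximation in time polynomial in the input size, $K$ and $1/\delta$. This holds although the feasible set need not be convex (Example 2).
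- **A converse on finite networks (Proposition 1).** On the directed configuration model with fixed statistics, a planner who does not observe the links cannot beat the mean-field optimum by more than $O(n^{-1/2})$ per agent.

Several ingredients have precedents. CMCF already create a margin by seeding additional agents of one type; we spread these seeds over all types, which makes their effect exactly multiplicative. Second-order convergence in the mesh is known for general semi-infinite programs under regularity assumptions (Still, 2001), so the point here is the sharp dependence on the degree, uniformly over instances. Our curvature estimate uses the change-of-measure argument behind the level-1 inequality for Boolean functions (see O'Donnell, 2014). Polynomial constraints on a *fixed* interval have exact semidefinite descriptions, as used in code design by Tavakoli et al. (2011), but these do not handle a moving endpoint. Geometric grids over a few nonconvex parameters are a standard device in approximation schemes (e.g., Mittal and Schulz, 2013).

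Section 2 sets up the dynamics and the interventions. Section 3 states the mean-field problem and relates it to finite networks. Section 4 contains the three theorems, Section 5 gives examples, and Section 6 concludes. Two proofs are deferred to the appendices.

**Notation.** Logarithms are natural, and $\mathrm{Bin}(k,z)$ denotes a binomial random variable. We write $\langle p,f\rangle=\sum_wp_wf_w$ and $x_+=\max\{x,0\}$. Vectors are compared entry by entry.

## 2. Dynamics and intervention

### 2.1 The linear threshold model

Consider a directed multigraph on $n$ agents, with $A_{ij}$ links from $i$ to $j$. Agent $i$ has a state $x_i(t)\in\{0,1\}$ and an integer threshold $\rho_i$ between $0$ and its out-degree. The states evolve by

$$x_i(t+1)=1\iff\sum_jA_{ij}x_j(t)\ge\rho_i.\tag{1}$$

The update is monotone. Hence, from the all-zero state, the dynamics reaches its least fixed point within $n$ steps.

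### 2.2 Intervention and optimization problem

An *intervention* is an integer vector $h$ with $0\le h\le\rho$, which replaces $\rho$ by $\rho-h$ in (1). It costs $\sum_i\gamma_i(h_i)$, where each $\gamma_i$ is non-decreasing and $\gamma_i(0)=0$.

Throughout, $\epsilon\in(0,1)$ is fixed. We say that $h$ *succeeds* if, starting from the all-zero state, at least $(1-\epsilon)n$ agents are in state $1$ at time $n$. The planner seeks a successful intervention of least cost.

### 2.3 Agent types

The type $w$ of an agent records its in-degree $d_w$, out-degree $k_w$, threshold $r_w\le k_w$ and cost function $c_w$. A *statistics* is a positive probability vector $p$ on a finite set $\Omega$ of types, with $\bar d:=\langle p,d\rangle=\langle p,k\rangle>0$. We put $K=\max_wk_w$ and $d_{\min}=\min_wd_w$.

A *statistical intervention* $\xi$ specifies the fraction $\xi_w(\eta)$ of agents that have type $w$ and receive a reduction $\eta$. Thus

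$$\xi_w(\eta)\ge0,\qquad\sum_{\eta=0}^{r_w}\xi_w(\eta)=p_w\qquad(w\in\Omega).\tag{2}$$

Equivalently, $\xi$ is given by its tails $u^\xi_w(\eta)=\sum_{j\ge\eta}\xi_w(j)$ for $1\le\eta\le r_w$. These may be any non-increasing sequence in $[0,p_w]$. We write $\xi\preceq\xi'$ if $u^\xi\le u^{\xi'}$. The cost per agent is

$$C(\xi)=\sum_{w,\eta}\xi_w(\eta)c_w(\eta)=\sum_w\sum_{\eta=1}^{r_w}u_w^\xi(\eta)\big(c_w(\eta)-c_w(\eta-1)\big).\tag{3}$$

Let $\bar\xi$ be the intervention that seeds every agent, so that $\bar\xi_w(r_w)=p_w$. Its cost $\bar C=C(\bar\xi)$ is the largest possible. For $s\in[0,1]$, define

$$\xi[s]=(1-s)\xi+s\bar\xi .$$

## 3. Optimal intervention in large-scale networks

### 3.1 Local mean-field approximation

Let $\varphi_{kr}(z)=\mathbb P(\mathrm{Bin}(k,z)\ge r)$. For $r\ge1$, this is the distribution function of the $r$-th smallest of $k$ independent uniform variables on $[0,1]$, and

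$$\varphi_{kr}'(z)=k\,\mathbb P(\mathrm{Bin}(k-1,z)=r-1).\tag{4}$$

The mean-field maps of $\xi$ are the non-decreasing polynomials

$$\psi_\xi(z)=\sum_{w,\eta}\xi_w(\eta)\varphi_{k_w,r_w-\eta}(z),\qquad\phi_\xi(z)=\frac1{\bar d}\sum_{w,\eta}d_w\xi_w(\eta)\varphi_{k_w,r_w-\eta}(z).$$

Suppose that a fraction $z$ of the links point to adopters. Then $\psi_\xi(z)$ and $\phi_\xi(z)$ predict the next fraction of adopters and of links pointing to them, respectively (Rossi et al., 2019).

We use three elementary properties.

**(P1)** Since $\phi_{\bar\xi}=\psi_{\bar\xi}=1$,
$$1-\phi_{\xi[s]}=(1-s)(1-\phi_\xi),\qquad1-\psi_{\xi[s]}=(1-s)(1-\psi_\xi),\qquad C(\xi[s])=(1-s)C(\xi)+s\bar C.$$

**(P2)** If $\xi\preceq\xi'$, then $\phi_{\xi'}-\phi_\xi$ and $\psi_{\xi'}-\psi_\xi$ are non-negative combinations of the functions $z^j(1-z)^{k-j}$ with $0\le j\le k\le K$. This follows by summation by parts from $\varphi_{kj}-\varphi_{k,j+1}=\binom kjz^j(1-z)^{k-j}$.

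**(P3)** Both maps belong to the convex hull $\mathcal M_K$ of $\varphi_{K0},\dots,\varphi_{KK}$. Indeed, take $K$ independent uniform variables and consider the $r$-th smallest of the first $k$. Its rank among all $K$ variables is independent of their ordered values, so $\varphi_{kr}\in\mathcal M_K$.

### 3.2 Problem reformulation

We call $\xi$ *feasible* if there is a $\zeta\in[0,1]$, called an *endpoint*, such that

$$\psi_\xi(\zeta)\ge1-\epsilon\qquad\text{and}\qquad\phi_\xi(z)>z\quad\forall z\in[0,\zeta].\tag{5}$$

The mean-field problem is

$$C^*=\inf\{C(\xi):\ \xi\text{ is feasible}\}.\tag{6}$$

This is problem (20) of CMCF, with $\psi_\xi^{-1}(1-\epsilon)$ read as the least $\zeta$ for which $\psi_\xi(\zeta)\ge1-\epsilon$. By (P2), if $\xi$ is feasible and $\xi\preceq\xi'$, then $\xi'$ is feasible. Put

$$\alpha=\epsilon\,\frac{\max\{1,d_{\min}\}}{\max\{1,\bar d\}}\in(0,\epsilon].$$

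For $d_{\min}\ge1$, the next lemma is essentially Proposition 3(i) of CMCF.

**Lemma 1.** *If $\phi_\xi(z)>z$ on $[0,1-\alpha]$, then $\xi$ is feasible with endpoint $1-\alpha$. Consequently, every feasible $\xi$ has an endpoint in $[0,1-\alpha]$.*

*Proof.* Let $z=1-\alpha$. If $d_{\min}\ge1$, then
$$1-\psi_\xi(z)\le\frac{\bar d}{d_{\min}}\big(1-\phi_\xi(z)\big)<\frac{\bar d\,\alpha}{d_{\min}}=\epsilon.$$
If $d_{\min}=0$, the bound $1-\varphi_{kr}(z)\le1-z^k\le k\alpha$ gives $1-\psi_\xi(z)\le\bar d\alpha\le\epsilon$. This proves the first claim. It follows that an endpoint larger than $1-\alpha$ can be replaced by $1-\alpha$. ∎

The next result shows that (6) is the right benchmark for a planner who does not observe the links. Let $n$ be such that all $np_w$ are integers. In the *directed configuration model* there are $np_w$ agents of type $w$, each with $k_w$ outgoing and $d_w$ incoming half-links. The outgoing half-links are matched to the incoming ones uniformly at random.

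**Proposition 1.** *Let $\beta\in(0,1)$, and assume that*
$$s_n:=\frac2{\alpha\bar d}\sqrt{\frac{\langle p,d^2\rangle}n}\left(4+\sqrt{\tfrac12\log\tfrac3\beta}\right)<1.$$
*Consider interventions $h$ fixed before the matching is drawn.*

*i) Every feasible $\xi$ yields an $h$ that succeeds with probability at least $1-\beta$ and costs at most $n(C(\xi)+s_n\bar C)+\sum_wc_w(r_w)$.*

*ii) Every $h$ of cost less than $n(C^*-s_n\bar C)$ succeeds with probability at most $\beta$.*

*Proof.* See Appendix A. ∎

For fixed $p$, $\epsilon$ and $\beta<1/2$, the least cost of such an intervention with success probability at least $1-\beta$ is therefore $nC^*+O(\sqrt n)$. CMCF condition the matching on having no self-loops. If this event has probability $q>0$, the proposition holds in their model with the probability bounds $1-\beta/q$ and $\beta/q$.

## 4. Problem solutions

### 4.1 Discretization at a fixed target fraction

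To certify $\phi_\xi(z)>z$ from finitely many values, we must bound how far $\phi_\xi(z)-z$ can dip between two grid points. This function decreases only where $\phi_\xi'\le1$, so it suffices to control the curvature there. Let $\Lambda=\sqrt{2K\log(K+1)}$.

**Lemma 2.** *Let $F\in\mathcal M_K$ and $z\in(0,1)$. If $F'(z)\le1$, then*
$$F''(z)\le L(z):=\frac{\Lambda}{z\sqrt{1-z}}.$$

*Proof.* Write $F=\sum_r\pi_r\varphi_{Kr}$ with $\pi$ a probability vector. Let $U\sim\mathrm{Bin}(K-1,z)$, $X=U-(K-1)z$ and $f(j)=K\pi_{j+1}\in[0,K]$. By (4) and one more differentiation,
$$F'(z)=\mathbb Ef(U),\qquad z(1-z)F''(z)=\mathbb E[f(U)X].$$
Put $D=1+f(U)-F'(z)$. Then $0\le D\le K+1$ and $\mathbb ED=1$. Since $\mathbb EX=0$, we also have $\mathbb E[DX]=z(1-z)F''(z)$.

Let $y=1-z$. The variable $X$ is a sum of $K-1$ independent copies of $y-Y$, where $Y$ is Bernoulli with mean $y$. For $t>0$,
$$\mathbb Ee^{t(y-Y)}=e^{ty}(1-y+ye^{-t})\le e^{y(t+e^{-t}-1)}\le e^{yt^2/2}.$$
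Jensen's inequality for the probability measure with density $D$ gives
$$e^{t\,\mathbb E[DX]}\le\mathbb E[De^{tX}]\le(K+1)e^{Kyt^2/2}.$$
Taking logarithms and optimizing over $t$ yields $\mathbb E[DX]\le\Lambda\sqrt y$, which is the claim. ∎

For an integer $N\ge1$, define

$$\lambda_N=\min\left\{\frac{\log(1/\alpha)}N,\ \frac{28\sqrt{K\log(K+1)}}{N^2}\right\}.\tag{7}$$

According to whether the first or the second term attains the minimum, we use the grid

$$z_i=1-\alpha^{i/N}\qquad\text{or}\qquad z_i=1-\cos^4\frac{\pi i}{2N}\qquad(i=0,\dots,N).\tag{8}$$

In both cases $z_0=0$ and $z_N\ge1-\alpha$.

**Lemma 3.** *Let $F\in\mathcal M_K$, and let $a=z_i<b\le z_{i+1}$ with $b<1$. If $F(z)\ge z+\lambda_N(1-z)$ at $z=a$ and at $z=b$, then $F(z)>z$ on $[a,b]$.*

*Proof.* On the first grid, $(b-a)/(1-a)\le1-\alpha^{1/N}<\lambda_N$. Hence $F(z)\ge F(a)>b\ge z$ on $[a,b]$.

On the second grid, suppose that $F(z)-z$ has a non-positive minimum on $[a,b]$. It is attained at an interior point $z^*$, where $F'(z^*)=1$. We claim that
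$$1-F'(t)\le\int_t^{z^*}L(z)\,dz\qquad(a<t<z^*).$$
This is trivial if $F'(t)\ge1$. Otherwise, integrate Lemma 2 from $t$ to the first later point at which $F'=1$. Integrating the claim over $t$ gives

$$F(a)-a\le\int_a^{z^*}\big(1-F'(t)\big)\,dt\le\int_a^b(z-a)L(z)\,dz.\tag{9}$$

Substitute $1-z=\cos^4\theta$ and $1-a=\cos^4\theta_0$, so that $0\le\theta-\theta_0\le\pi/(2N)$. We have $z\ge\sin^2\theta$ and
$$\frac{dz}{\sqrt{1-z}}=4\sin\theta\cos\theta\,d\theta\le4\sin\theta\cos\theta_0\,d\theta.$$
Moreover,
$$z-a\le2\cos^2\theta_0\,(\sin^2\theta-\sin^2\theta_0)\le4\cos^3\theta_0\,\sin\theta\,(\theta-\theta_0).$$
The right-hand side of (9) is therefore at most
$$16\Lambda\cos^4\theta_0\int_0^{\pi/(2N)}t\,dt=\frac{2\pi^2\Lambda}{N^2}(1-a)<\lambda_N(1-a),$$
because $2\sqrt2\,\pi^2<28$. This contradicts the hypothesis at $a$. ∎

To handle the moving endpoint, we enumerate it. Let $M=\lceil\log(1/\alpha)/\lambda_N\rceil$ and $\zeta_j=1-\alpha^{j/M}$ for $j=0,\dots,M$. On the first grid, $M=N$. For each $j$, consider the linear program

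$$\begin{aligned}\min_\xi\ \ &C(\xi)\\ \text{s.t.}\ \ &(2),\qquad\psi_\xi(\zeta_j)\ge1-\epsilon,\\ &\phi_\xi(z)\ge z+\lambda_N(1-z)\quad\forall z\in\{z_i:z_i<\zeta_j\}\cup\{\zeta_j\}.\end{aligned}\tag{10}$$

It uses at most $N+1$ points. Let $\xi^N$ be a cheapest solution among these $M+1$ programs.

**Theorem 1.** *Let $p$ be any statistics, let $\epsilon\in(0,1)$, and let $N$ be such that $\lambda_N<1$. Then:*

*i) every program (10) has a solution, and every $\xi$ satisfying its constraints is feasible for (6);*

*ii) $C^*\le C(\xi^N)\le C^*+2\lambda_N(\bar C-C^*)$.*

*Proof.* i) The constraint set is compact and contains $\bar\xi$. Let $\xi$ belong to it, so that $\phi_\xi(0)>0$. By (P3), Lemma 3 applies between consecutive points of (10). Thus $\phi_\xi(z)>z$ on $[0,\zeta_j]$, and (5) holds with endpoint $\zeta_j$.

ii) The lower bound follows from i). For the upper bound, let $\xi$ be feasible, with an endpoint $\zeta\le1-\alpha$ given by Lemma 1. Let $j$ be the least index with $\zeta_j\ge\zeta$. Then

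$$1-\phi_\xi(z)\le\alpha^{-1/M}(1-z)\qquad\forall z\in[0,\zeta_j].\tag{11}$$

For $z\le\zeta$, this follows from (5). For $\zeta<z\le\zeta_j$, monotonicity gives $1-\phi_\xi(z)\le1-\zeta\le\alpha^{-1/M}(1-\zeta_j)$, which implies (11).

Define $s$ by $1-s=(1-\lambda_N)\alpha^{1/M}$. By (P1) and (11),
$$1-\phi_{\xi[s]}(z)\le(1-\lambda_N)(1-z)\qquad\text{on }[0,\zeta_j].$$
Also $\psi_{\xi[s]}(\zeta_j)\ge\psi_\xi(\zeta)\ge1-\epsilon$. So $\xi[s]$ satisfies the constraints of the $j$-th program, and $C(\xi^N)\le(1-s)C(\xi)+s\bar C$. Finally,
$$s\le\lambda_N+\frac{\log(1/\alpha)}M\le2\lambda_N.$$
Since $s$ does not depend on $\xi$, taking the infimum over feasible $\xi$ proves the claim. ∎

### 4.2 Optimality of the rate

Call a statistics *$K$-regular* if $d_w=k_w=K$ for all $w$. In this case $\phi_\xi=\psi_\xi$ and $\alpha=\epsilon$. By Lemma 1, feasibility depends only on the restriction of $\phi_\xi$ to $[0,1-\epsilon]$.

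**Definition 1.** Fix $K$ and $\epsilon$. A *monotone grid test* consists of a finite set $\mathcal Z\subset[0,1-\epsilon]$ and an upward closed set $\mathcal A\subseteq\mathbb R^{\mathcal Z}$. It *accepts* $\xi$ if $(\phi_\xi(z))_{z\in\mathcal Z}\in\mathcal A$. It is *sound* if, for every $K$-regular statistics, it accepts only feasible interventions.

This definition allows arbitrary grid points and arbitrary margins. The constraints of the CMCF program, and those of each program (10), are sound monotone grid tests. The following lemma produces an infeasible map that lies well above the diagonal except near one prescribed point.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is a $\kappa>0$ with the following property. For every $K\ge3$ and every $a\in I:=[(1-\epsilon)/4,(1-\epsilon)/2]$, some $F\in\mathcal M_K$ satisfies $F(a)=a$ and*
$$F(z)-z\ge\kappa\min\big\{|z-a|,\ \sqrt{K\log K}\,(z-a)^2\big\}\qquad\forall z\in[0,1-\epsilon].$$

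*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a $\kappa_\epsilon>0$ such that the following holds for all $K\ge3$ and $N\ge1$. Consider the $K$-regular statistics with thresholds uniform on $\{1,\dots,K\}$ and costs $c_w(\eta)=1$ for $\eta\ge1$. Then $C^*=0$ and $\bar C=1$, while every $\xi$ accepted by a sound monotone grid test with at most $N+1$ points satisfies*
$$C(\xi)\ge\kappa_\epsilon\min\left\{\frac1N,\ \frac{\sqrt{K\log K}}{N^2}\right\}.$$

*Proof.* Clearly $\bar C=1$. The null intervention $\xi^{(0)}$ has the map $K^{-1}\sum_{r=1}^K\varphi_{Kr}(z)=z$. By (P1) and Lemma 1, $\xi^{(0)}[s]$ is feasible for every $s>0$, so $C^*=0$. Since $C(\xi)$ is the fraction of agents whose threshold is changed,

$$\phi_\xi(z)\le z+C(\xi)\qquad\forall z\in[0,1].\tag{12}$$

Let $(\mathcal Z,\mathcal A)$ be a sound test with at most $N+1$ points. Some $a\in I$ is at distance at least $\ell=(1-\epsilon)/(8(N+2))$ from $\mathcal Z$. Take the corresponding $F$ from Lemma 4.

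Since $F\in\mathcal M_K$, it is the map of the null intervention for some $K$-regular statistics. That intervention is infeasible, because $F(a)=a<1-\epsilon$. Soundness gives $(F(z))_{z\in\mathcal Z}\notin\mathcal A$.

Now suppose that $C(\xi)\le\kappa\min\{\ell,\sqrt{K\log K}\,\ell^2\}$. Then (12) and Lemma 4 give $\phi_\xi\le F$ on $\mathcal Z$. As $\mathcal A$ is upward closed, $\xi$ is rejected. The claim follows from $\ell\ge(1-\epsilon)/(24N)$. ∎

The instance in Theorem 2 does not depend on the test. The bound therefore also applies to the best solution of any family of such tests, in particular to the family (10). For fixed $\epsilon$ and $K$-regular statistics with $K\ge3$, the two theorems determine the optimal worst-case rate up to a constant, jointly in $N$ and $K$. The rate changes from first to second order when $N$ is of order $\sqrt{K\log K}$.

### 4.3 Approximation with relative error

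The error in Theorem 1 is measured against $\bar C$, which can be much larger than $C^*$. Theorem 2 shows that fixed grid tests cannot avoid this. We now adapt both the grid and the intervention used for mixing to the instance.

**Theorem 3.** *Assume that $p$, $\epsilon$ and the costs are rational, and let $\delta,\tau\in(0,1)$ be rational.*

*i) A feasible $\xi$ with $C(\xi)\le(1+\delta)C^*+\tau\bar C$ can be computed in time polynomial in the input size, $K$, $1/\delta$ and $\log(1/\tau)$.*

*ii) If $C^*>0$, a feasible $\xi$ with $C(\xi)\le(1+\delta)C^*$ can be computed in time polynomial in the input size, $K$ and $1/\delta$.*

The assumption in ii) is needed: in the instance of Theorem 2, the infimum $C^*=0$ is not attained.

*Proof.* i) If $\bar C=0$, return $\bar\xi$. Otherwise put
$$m=\sum_wr_w,\qquad\chi=\frac\delta{4m},\qquad\sigma=\frac\tau4,\qquad\mu=\frac{\sigma\alpha(1-\alpha)}2.$$

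*Step 1: a dominating intervention.* Let $B$ range over the budgets $2^{-t}\bar C$ with $0\le t\le\lceil\log_2(1/\sigma)\rceil$. Define $\xi^B$ by its tails $\min\{p_w,B/c_w(\eta)\}$, where $B/0=\infty$. By (3), $C(\xi^B)\le mB$. Since $C(\xi)\ge c_w(\eta)u_w^\xi(\eta)$, every $\xi$ with $C(\xi)\le B$ satisfies $\xi\preceq\xi^B$. Set
$$G(z)=\phi_{\xi^B}(z)-z,\qquad H(z)=\psi_{\xi^B}(z)-(1-\epsilon),$$
$$D_\xi=\phi_{\xi^B}-\phi_\xi,\qquad E_\xi=\psi_{\xi^B}-\psi_\xi.$$

*Step 2: the grid.* Let $T=\mu+H_+$ and $W(z)=(z/(1-z))^KT(z)$. By (4), $T$ is $K$-Lipschitz. On $[\mu,1-\alpha]$, the function $\log W$ is thus increasing and $2K/(\mu\alpha)$-Lipschitz. Its total increase there is $O(K\log(1/\mu))$.

Take an equally spaced lattice on this interval, including both ends, with mesh at most $\chi\mu\alpha/(8K)$. Start from $y_0=\mu$. Given $y_i<1-\alpha$, find by bisection the last lattice point $y_{i+1}$ with $W(y_{i+1})\le(1+\chi)W(y_i)$. Every step except the last increases $\log W$ by at least $\log(1+\chi)-\chi/4\ge\chi/4$. We therefore reach $y_J=1-\alpha$ with $J=O(K\chi^{-1}\log(1/\mu))$.

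Both factors of $W$ are non-decreasing, so each varies by a factor of at most $1+\chi$ on a cell $[y_i,y_{i+1}]$. The bound on the first factor implies the same bound for $z^j(1-z)^{k-j}$ whenever $0\le j\le k\le K$. By (P2), for $\xi\preceq\xi^B$ and any $z,z'$ in one cell,

$$D_\xi(z)\le(1+\chi)D_\xi(z'),\qquad E_\xi(z)\le(1+\chi)E_\xi(z'),\qquad T(z)\le(1+\chi)T(z').\tag{13}$$

For each cell, compute a rational $G_i$ with
$$\min_{[y_i,y_{i+1}]}G-\mu\ \le\ G_i\ <\ \min_{[y_i,y_{i+1}]}G.$$
Bisection on the value and Sturm's root-counting algorithm do this in polynomial time.

*Step 3: the programs.* For each $B$ and each $0\le j\le J$, minimize $C(\xi)$ subject to (2) and

$$\xi\preceq\xi^B,\qquad\phi_\xi(0)\ge2\mu,\qquad E_\xi(y_j)\le H(y_j),\qquad(1+\chi)D_\xi(y_i)\le G_i\quad\forall i<j.\tag{14}$$

Return the cheapest solution found. There are polynomially many of these linear programs, each of polynomial bit size.

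Every $\xi$ satisfying (14) is feasible with endpoint $y_j$. On $[0,\mu]$ we have $\phi_\xi(z)\ge2\mu>z$. On a cell with $i<j$, (13) gives $D_\xi(z)\le G_i<G(z)$, that is, $\phi_\xi(z)>z$. The constraint on $E_\xi$ says that $\psi_\xi(y_j)\ge1-\epsilon$.

*Step 4: the cost.* Take a feasible $\xi'$ with $C(\xi')\le C^*+\sigma\bar C$ and an endpoint $\zeta'\le1-\alpha$. Let $\xi=\xi'[\sigma]$ and $\zeta=\max\{\zeta',\mu\}$. By (P1),
$$\sigma\bar C\le C(\xi)\le C^*+2\sigma\bar C,$$
and $\phi_\xi(z)\ge z+\sigma\alpha\ge z+2\mu$ on $[0,\zeta']$. Also $\psi_\xi(\zeta')\ge1-\epsilon+\sigma\epsilon$. By monotonicity of both maps,

$$\phi_\xi(0)\ge2\mu,\qquad\phi_\xi(z)\ge z+\mu\ \text{ on }[0,\zeta],\qquad\psi_\xi(\zeta)\ge1-\epsilon+\mu.\tag{15}$$

Choose a budget with $C(\xi)\le B\le2C(\xi)$, and let $y_j$ be the last grid point not exceeding $\zeta$. Define
$$\hat\xi=(1+\chi)^{-2}\xi+\big(1-(1+\chi)^{-2}\big)\xi^B.$$
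Then $\xi\preceq\hat\xi\preceq\xi^B$, so $\hat\xi$ satisfies the first two constraints in (14). Moreover, $D_{\hat\xi}=(1+\chi)^{-2}D_\xi$ and $E_{\hat\xi}=(1+\chi)^{-2}E_\xi$.

For $i<j$, let $z$ minimize $G$ on the $i$-th cell. By (13) and (15),
$$D_\xi(y_i)\le(1+\chi)D_\xi(z)\le(1+\chi)(G(z)-\mu)\le(1+\chi)G_i.$$
This gives the last constraint in (14) for $\hat\xi$.

Next, (15) gives $H(\zeta)\ge E_\xi(\zeta)+\mu\ge\mu$. The bound $T(\zeta)\le(1+\chi)T(y_j)$ then reads
$$(1+\chi)H(y_j)_+\ge H(\zeta)-\chi\mu>0.$$
Hence $H(y_j)>0$, and
$$E_\xi(y_j)\le(1+\chi)E_\xi(\zeta)\le(1+\chi)(H(\zeta)-\mu)\le(1+\chi)^2H(y_j).$$
So $\hat\xi$ satisfies all of (14). Its cost obeys
$$C(\hat\xi)\le C(\xi)+2\chi mB\le(1+\delta)C(\xi)\le(1+\delta)C^*+\tau\bar C.$$

ii) It suffices to compute a positive lower bound on $C^*$ of polynomial bit size. Let $\xi^\circ$ give every agent its largest reduction of zero cost. Put
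$$c_{\min}=\min\{p_wc_w(\eta):\eta\le r_w,\ c_w(\eta)>0\},\qquad s^*=\inf\{s\in[0,1]:\xi^\circ[s]\text{ is feasible}\}.$$
Clearly $C^*\le s^*\bar C$, so $s^*>0$. Conversely, let $\xi$ be feasible and $s=\min\{1,C(\xi)/c_{\min}\}$. Then $u^\xi_w(\eta)\le sp_w$ whenever $c_w(\eta)>0$. Thus $\xi\preceq\xi^\circ[s]$, and the latter is feasible. It follows that $C^*\ge c_{\min}s^*$.

By (5), the set defining $s^*$ is described by a first-order formula in the three real variables $s,\zeta,z$, with polynomials of degree at most $K+1$. For a fixed number of variables, quantifier elimination over the reals takes time polynomial in the length of the formula, the degrees and the coefficient bit size (Collins, 1975). It yields a list of nonzero integer polynomials, one of which vanishes at the boundary point $s^*$.

If $Q$ bounds their coefficients in absolute value, Cauchy's root bound gives $s^*\ge s_0:=1/(1+Q)$. Now apply i) with $\delta/2$ in place of $\delta$ and with $\tau=\delta c_{\min}s_0/(2\bar C)$. ∎

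## 5. Numerical examples

The following examples are direct calculations. We write types as triples $(d,k,r)$.

**Example 1 (the cost of fixing the endpoint).** Let a fraction $1-\epsilon$ of the agents have type $(1,1,0)$. Let the others have type $(K,K,K)$, with unit cost for any positive reduction. The null intervention is feasible with endpoint $0$, so $C^*=0$, while $\bar C=\epsilon$.

Here $\alpha=\epsilon/\bar d$ and $K\alpha\ge\epsilon$. For every $N$, the CMCF program requires $\phi_\xi(1-\alpha)>1-\alpha$. The untouched agents of the second type have mass $\bar C-C(\xi)$, so
$$\frac{K(\bar C-C(\xi))}{\bar d}\big(1-(1-\alpha)^K\big)\le1-\phi_\xi(1-\alpha)<\frac\epsilon{\bar d}.$$
Every solution of that program therefore has
$$C(\xi)>\bar C\left(1-\frac1{K(1-e^{-\epsilon})}\right).$$
This tends to $\bar C$ as $K$ grows, whatever the value of $N$. In contrast, Theorem 1 gives $C(\xi^N)\le2\bar C\log(K/\epsilon)/N$.

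**Example 2 (nonconvexity).** Let $\epsilon=1/2$, and let the types $(4,2,2)$ and $(0,2,2)$ be equally frequent. Seed a fraction $s<1/2$ of the first type and a fraction $t$ of the second. Then
$$\phi_\xi(z)=s+(1-s)z^2,\qquad\psi_\xi(z)=\tfrac12\big(\phi_\xi(z)+t+(1-t)z^2\big).$$
The first fixed point of $\phi_\xi$ is $s/(1-s)$. The choice $(s,t)=(2/5,0)$ is feasible, since $\psi_\xi(2/3)=5/9$. The choice $(1/10,1)$ is feasible with endpoint $0$. Their midpoint $(1/4,1/2)$ is infeasible, since $\psi_\xi(1/3)=4/9$.

**Example 3 (size of the guarantees).** The Epinions network used by CMCF has $26588$ nodes and $100120$ undirected links, so $\bar d\approx7.53$. With their choice $\epsilon=0.1$, we have $\log(1/\alpha)<4.33$. For the associated mean-field problem, Theorem 1 certifies an excess cost below $0.087\,\bar C$ at $N=100$ and below $0.0087\,\bar C$ at $N=1000$, for any thresholds and costs. The trivial bound $K\ge8$ already gives $\Delta_N>1800/N$. With the margin required by the CMCF theorem, their program thus has no solution at either value of $N$.

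## 6. Conclusion

We have shown that the mean-field least-cost influence problem can be approximated by finite linear programs at every fixed target fraction. On regular statistics of degree at least three, the rate is optimal among monotone grid tests, up to a factor depending on the target. Rational instances with positive optimum admit a relative approximation in time polynomial in the input size, the maximum out-degree and the inverse accuracy.

These results concern planners who do not observe the links, and a planner who does may spend less. We also leave open whether the number of programs in (10) can be reduced, and whether the dependence on $1/\delta$ in Theorem 3 can be made polylogarithmic.

## Appendix A. Proof of Proposition 1

We expose the matching by attaching independent labels to half-links, following Janson and Luczak (2007). Amini et al. (2016) determine the limiting cascade size in the directed model when the first fixed point is stable or equal to $1$. We need no such assumption, because (P1) converts errors in the maps into errors in cost.

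*The exploration.* Fix $h$, and let $\xi_h$ be the statistical intervention it induces. Write $d_i$ for the in-degree of agent $i$, and let $l=n\bar d$. Give the $l$ outgoing half-links independent uniform labels in $[0,1]$. Let $T_i$ be the $(\rho_i-h_i)$-th smallest label at agent $i$, with $T_i=0$ if $h_i=\rho_i$. The $T_i$ are independent. Define
$$\hat\phi(z)=\frac1l\sum_id_i\mathbf 1\{T_i\le z\},\qquad\hat\psi(z)=\frac1n\sum_i\mathbf 1\{T_i\le z\},\qquad\hat U(z)=\frac{\#\{\text{labels}\le z\}}l.$$
Their expectations are $\phi_{\xi_h}(z)$, $\psi_{\xi_h}(z)$ and $z$.

Initially, declare the agents with zero threshold active. As long as an active agent has an unmatched incoming half-link, choose one by a fixed rule and match it to the unmatched outgoing half-link of smallest label. Declare agent $i$ active once $\rho_i-h_i$ of its outgoing half-links have been matched in this way. When this phase stops, complete the matching in label order. At each step, the next outgoing half-link is uniform among those remaining, so the matching is uniform.

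During the first phase, once the labels up to $z$ have been used, the active agents are those with $T_i\le z$. They have $l(\hat\phi(z)-\hat U(z))$ unmatched incoming half-links. The phase therefore stops at
$$Z=\min\{z\in[0,1]:\hat\phi(z)\le\hat U(z)\}.$$
By induction, every agent declared active adopts in the LTM. At the end of the phase, all links into active agents are exposed, and no other agent has reached its threshold. So the final fraction of adopters is $\hat\psi(Z)$.

*Concentration.* Let $Y_i$ be finitely many independent variables in $[0,1]$, and let $a_i\ge0$. Put
$$S=\sup_z\Big|\sum_ia_i\big(\mathbf 1\{Y_i\le z\}-\mathbb P(Y_i\le z)\big)\Big|.$$
Symmetrization gives $\mathbb ES\le2\,\mathbb E\sup_z|\sum_i\sigma_ia_i\mathbf 1\{Y_i\le z\}|$, with independent uniform signs $\sigma_i$. Conditionally on the $Y_i$, this supremum is at most the largest absolute partial sum of the $\sigma_ia_i$, taken in the order of the $Y_i$. Doob's $L^2$ inequality then yields $\mathbb ES\le4\|a\|_2$.

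Changing $Y_i$ changes $S$ by at most $a_i$. The bounded differences inequality (Boucheron et al., 2013) thus gives
$$\mathbb P\big(S>(4+t)\|a\|_2\big)\le e^{-2t^2}\qquad(t\ge0).$$

For $\hat\phi$, $\hat\psi$ and $\hat U$, the norms $\|a\|_2$ are $\sqrt{\langle p,d^2\rangle/n}\,/\bar d$, $n^{-1/2}$ and $l^{-1/2}$. The first is the largest, since $\langle p,d^2\rangle\ge\max\{\bar d^{\,2},\bar d\}$. Write $s=s_n$ and $\nu=s\alpha/2$. Then there is an event $\mathcal E$, of probability at least $1-\beta$, on which all three functions are uniformly within $\nu$ of their expectations.

*Proof of i).* Let $\zeta\le1-\alpha$ be an endpoint of $\xi$. Round the tails of $\xi[s]$ up to multiples of $1/n$, and let $h$ realize the rounded tails. By (3), $h$ satisfies the stated cost bound.

By (P1) and (P2), $\phi_{\xi_h}(z)>z+2\nu$ on $[0,\zeta]$ and $\psi_{\xi_h}(\zeta)\ge1-\epsilon+2\nu$. On $\mathcal E$ we therefore have $\hat\phi>\hat U$ on $[0,\zeta]$. Hence $Z>\zeta$, and $\hat\psi(Z)\ge\hat\psi(\zeta)\ge1-\epsilon$.

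*Proof of ii).* Suppose that $h$ succeeds with probability greater than $\beta$, and put $\xi=\xi_h$. Then $h$ succeeds at some outcome in $\mathcal E$, which we fix. The definition of $Z$ and the continuity of $\phi_\xi$ give
$$\phi_\xi(z)\ge z-2\nu\ \text{ on }[0,Z],\qquad\psi_\xi(Z)\ge1-\epsilon-\nu.$$
For $z\le\min\{Z,1-\alpha\}$ we have $2\nu\le s(1-z)$, so (P1) yields
$$1-\phi_{\xi[s]}(z)\le(1-s)(1+s)(1-z)<1-z.$$
Similarly, $1-\psi_{\xi[s]}(Z)\le(1-s)(1+s)\epsilon\le\epsilon$.

If $Z\le1-\alpha$, then $\xi[s]$ is feasible with endpoint $Z$. Otherwise it is feasible by Lemma 1. In both cases $C^*\le C(\xi)+s\bar C$, so $h$ costs at least $n(C^*-s\bar C)$. ∎

## Appendix B. Proof of Lemma 4

We first treat $K\ge K_0$, where $K_0=K_0(\epsilon)$ is sufficiently large. All asymptotic estimates below are uniform in $a\in I$, and implied constants depend only on $\epsilon$.

*Construction.* Let $f_j=\varphi'_{Kj}$ and
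$$R_j(z)=\varphi_{Kj}(z)-\varphi_{Kj}(a)-f_j(a)(z-a).$$
Consider the integers $j$ for which
$$x_j:=\frac{j-1-(K-1)a}{\sqrt{a(1-a)K\log K}}\in[1/2,2].$$
In this range, (4) and Stirling's formula give $f_j(a)=\Theta(K^{(1-x_j^2)/2})$. Chebyshev's inequality gives $\varphi_{Kj}(a)=o(1)$. Thus
$$R_j(1)=1-(1-a)f_j(a)-o(1)$$
is negative for the smallest such $j$ and positive for the largest. Choose consecutive indices $r,r+1$ in this range with $R_r(1)\le0<R_{r+1}(1)$. Since
$$\frac{f_{r+1}(a)}{f_r(a)}=\frac{(K-r)a}{r(1-a)}=1+o(1),$$
we obtain

$$f_j(a)=\frac{1+o(1)}{1-a}\in[1,3]\qquad(j=r,r+1).\tag{16}$$

Choose $t\in[0,1]$ such that $R=tR_r+(1-t)R_{r+1}$ vanishes at $1$. Put $S=t\varphi_{Kr}+(1-t)\varphi_{K,r+1}$ and
$$F(z)=z+\frac{R(z)}{S'(a)}=a-\frac{S(a)}{S'(a)}+\frac{S(z)}{S'(a)}.$$
The constant term is $a-o(1)>0$, and $F(1)=1$. Hence $F$ is a convex combination of $\varphi_{K0}=1$, $\varphi_{Kr}$ and $\varphi_{K,r+1}$. Clearly $F(a)=a$. By (16), it suffices to prove the desired lower bound for each of $R_r$ and $R_{r+1}$.

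*Lower bound.* Fix $j\in\{r,r+1\}$. The density $f_j$ is unimodal, with mode $(j-1)/(K-1)=a+v$, where $v=\Theta(\sqrt{(\log K)/K})$. Put $\Gamma=2(K-1)v=\Theta(\sqrt{K\log K})$. We distinguish three ranges of $z$.

First, for $0<z\le a+v/2$,
$$(\log f_j)'(z)=\frac{(K-1)(a+v-z)}{z(1-z)}\ge\Gamma.$$
In this range, $f_j(z)/f_j(a)$ is thus at least $e^{\Gamma(z-a)}$ to the right of $a$, and at most $e^{\Gamma(z-a)}$ to the left. Integrate from $a$ to $z$, and use (16) and the elementary bound $e^x-1-x\ge\frac13\min\{|x|,x^2\}$. This gives

$$R_j(z)\ge\tfrac13\min\{|z-a|,\ \Gamma(z-a)^2\}\qquad(0\le z\le a+v/2).\tag{17}$$

Second, let $a+2v\le z\le1-\epsilon$. Since $Kv^2\to\infty$, Chebyshev's inequality gives $\varphi_{Kj}(z)=1-o(1)$. By (16),

$$R_j(z)=\frac{1-z}{1-a}+o(1)\ge\frac\epsilon2\ge\frac\epsilon2\,|z-a|.\tag{18}$$

Third, let $a+v/2\le z\le a+2v$. By unimodality, $R_j'=f_j-f_j(a)$ changes sign at most once to the right of $a$, from positive to negative. So the minimum of $R_j$ on this interval is attained at one of its ends. Since $\Gamma v\to\infty$ and $v\to0$, (17) and (18) show that both end values are at least $v/6$. Hence $R_j(z)\ge|z-a|/12$.

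These three bounds prove the lemma for $K\ge K_0$.

*Bounded degrees.* For $3\le K<K_0$, take $F(z)=z+\frac13(1-z)(z-a)^2$. Its coefficients in the basis $\binom3jz^j(1-z)^{3-j}$, $j=0,\dots,3$, are
$$\frac{a^2}3,\qquad\frac13-\frac29a(1-a),\qquad\frac23+\frac19(1-a)^2,\qquad1.$$
They are non-negative, non-decreasing and end at $1$. Thus $F\in\mathcal M_3$, and $\mathcal M_3\subseteq\mathcal M_K$ by the argument for (P3). Moreover, $F(a)=a$ and $F(z)-z\ge\frac\epsilon3(z-a)^2$ on $[0,1-\epsilon]$. Since $K_0$ depends only on $\epsilon$, decreasing $\kappa$ completes the proof. ∎
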